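# The Price of VaR Errors in Comparative Backtests of Systemic Risk Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparative backtests for CoVaR, CoES and MES rank forecasts lexicographically, so that any error in the auxiliary VaR forecast outweighs every systemic risk error. We ask how low a price a backtest can put on VaR errors, and determine this price exactly. For CoVaR, a real-valued Diebold–Mariano type test guarantees, for arbitrary time series, that the winner's coverage error is at most three times the loser's plus twice the loser's VaR coverage error. No backtest can lower either constant. For MES and CoES, the optimal price grows linearly in the range of the losses, and is infinite if they are unbounded. For MES we find the sharp substitute under a moment condition. Our bounded-loss and CoVaR results yield a traffic-light test that is valid in finite samples.

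## 1 Motivation

The systemic risk measures CoVaR, CoES and MES describe the losses $Y$ of a position on days when a reference position $X$ exceeds its value-at-risk (VaR). Since the true VaR is unknown, a backtest never learns which days these were. Fissler and Hoga (2021), henceforth FH, show under regularity conditions that no real-valued score elicits these measures, even jointly with VaR. They restore comparative backtesting with two-dimensional scores in the lexicographic order: VaR forecasts are compared first, and systemic risk forecasts only in case of a tie. This approach has since been applied to model estimation (Dimitriadis and Hoga, 2022), capital allocations (Koike et al., 2024) and copulas (Fissler and Hoga, 2024).

In effect, the lexicographic order charges an infinite price for VaR errors. Some price is due, because a wrong VaR forecast selects the wrong days. But how low can it be? Non-elicitability does not settle the matter. A Diebold and Mariano (1995) test only needs a function of two forecasts and an observation, and this function need not be a difference of scores.

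We answer the question for all three measures. First, we construct real-valued *comparison functions* (Theorem 3.1). For CoVaR, the resulting test guarantees, up to sampling error of order $n^{-1/2}$, that

$$
\text{winner's CoVaR error}\ \le\ 3\times\text{loser's CoVaR error}\ +\ 2\times\text{loser's VaR error}. \tag{1.1}
$$

Errors are time averages of absolute conditional coverage errors. No stationarity, mixing, smoothness or moment condition is needed.

Second, we prove that our constants are optimal among all backtests (Theorem 3.2). For losses in an interval of length $\omega$, the price $2$ in (1.1) becomes $2\omega$ for MES. For unbounded losses, no finite price is possible for MES or CoES, even if both models use the same VaR forecast. Hence the three measures, which behave alike with regard to elicitability, differ sharply in how far they can be compared.

Third, if $\mathrm E|Y|^p\le\sigma^p$, a VaR error of $\delta$ costs $\sigma(4\delta)^{1-1/p}$ in MES error. Both the exponent and the constant are sharp as $\delta\to0$ (Theorem 3.5).

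The factor 3 has a precursor in density estimation, from which we borrow the device of testing each candidate in the direction in which it disagrees with its rival (Yatracos, 1985; Devroye and Lugosi, 2001). Its optimality there is studied by Mahalanabis and Štefankovič (2008) and Bousquet et al. (2019), and the latter also argue with mixtures that cannot be told apart. Using one forecast as an instrument for another is familiar from encompassing and cross-calibration tests (Giacomini and Komunjer, 2005; Strähl and Ziegel, 2017). The new feature here is the unobserved distress event. To our knowledge, its price has not been studied.

Section 2 formalises the question and Section 3 answers it. Section 4 derives the tests, and Section 5 concludes. All proofs are in the Supplement.

## 2 Formal definition of forecast errors and their price

Fix $\alpha,\beta\in(0,1)$. Let $\mathcal F$ be the class of distributions of $(X,Y)$ with continuous marginals, and $\mathcal F_\omega$ the subclass with $Y\in[0,\omega]$. Only the length of this interval matters. For $F\in\mathcal F$, let $\tau=\mathbb 1\{X>\mathrm{VaR}_\beta(X)\}$ indicate distress, and let $G$ be the distribution of $Y$ given $\tau=1$. Then $\mathrm E\tau=1-\beta$ and $G$ is continuous. CoVaR, CoES and MES are the lower $\alpha$-quantile, the expected shortfall at level $\alpha$, and the mean of $G$.

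We study the three functionals $T$ of FH, which have $k\in\{2,3\}$ components. The pair (VaR, CoVaR) is considered on $\mathcal F$. Unless stated otherwise, the pair (VaR, MES) and the triplet (VaR, CoVaR, CoES) are considered on $\mathcal F_\omega$, with MES and CoES forecasts in $[0,\omega]$.

The *signed errors* of forecasts $v,c,e,\mu$ for VaR, CoVaR, CoES and MES are, respectively,

$$
F_X(v)-\beta,\qquad (1-\beta)\big(G(c)-\alpha\big),\qquad (1-\alpha)(1-\beta)(e-\mathrm{CoES}),\qquad (1-\beta)(\mu-\mathrm{MES}).
$$

Up to scaling, these are the expected identification functions of FH (Theorem 4.2), with all other components set to their true values. Each error depends only on its own forecast, is non-decreasing in it, and vanishes at the truth. For a forecast $r$ of $T$, we collect the errors in $\varepsilon(r,F)\in\mathbb R^k$. Absolute values and inequalities of vectors are componentwise, and a bar denotes the expectation under $F$.

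Let $(X_t,Y_t)$ be adapted to a filtration $(\mathfrak F_t)$. We only assume that its conditional distribution $F_t$ given $\mathfrak F_{t-1}$ lies in the relevant class. Two predictable forecast sequences $r_{t,(1)},r_{t,(2)}$ have the average errors

$$
E_{(i)}=\big(E_{1,(i)},\dots,E_{k,(i)}\big)=\frac1n\sum_{t=1}^n\big|\varepsilon(r_{t,(i)},F_t)\big| .
$$

The evaluator weights these with a vector $\lambda$, where $\lambda_1\ge0$ and $\lambda_j>0$ for $j\ge2$. The choice $\lambda_1=0$ expresses interest in systemic risk alone.

**Definition 2.1.** A *backtest* is a sequence of possibly randomised rules which, from the forecasts and observations up to time $n$, name a winner $W=W_n\in\{1,2\}$ and a loser $L=3-W$. A vector $K\in[0,\infty)^k$ is *attainable* if some backtest satisfies

$$
\mathrm P\big\{\lambda\cdot E_{(W)}>K\cdot E_{(L)}+\gamma\big\}\longrightarrow0,\qquad n\to\infty,
$$

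for all processes, all forecasts and all $\gamma>0$. We call $K_1$ the *price of VaR errors*.

Ranking by average lexicographic scores attains no $K$. Indeed, a correct VaR forecast with a poor CoVaR forecast eventually beats an almost correct VaR forecast with a correct CoVaR forecast.

## 3 Structural results for CoVaR, CoES and MES

### 3.1 Real-valued comparison functions

Define $\Omega$ and $K^*$ by Table 1, and put $\kappa=(K^*+\lambda)/4$. Thus $\kappa_1=\lambda_1+\Omega/2$ and $\kappa_k=\lambda_k$. For the triplet, $\kappa_2=\lambda_2+\lambda_3\omega/2$.

**Table 1.** The optimal constants.

| Functional | $\Omega$ | $K_1^*$ | $K_2^*$ | $K_3^*$ |
|---|---|---|---|---|
| (VaR, CoVaR) | $\lambda_2$ | $3\lambda_1+2\Omega$ | $3\lambda_2$ | – |
| (VaR, MES) | $\lambda_2\omega$ | $3\lambda_1+2\Omega$ | $3\lambda_2$ | – |
| (VaR, CoVaR, CoES) | $\lambda_2+\lambda_3\omega$ | $3\lambda_1+2\Omega$ | $3\lambda_2+2\lambda_3\omega$ | $3\lambda_3$ |

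For a forecast $r$ and a rival $\tilde r$, let $s_j=\operatorname{sign}(r_j-\tilde r_j)\in\{-1,0,1\}$. In the three rows of the table, respectively, set

$$
\begin{aligned}
h(y)&=\kappa_2s_2\big(\mathbb 1\{y\le c\}-\alpha\big),\\
h(y)&=\kappa_2s_2(\mu-y),\\
h(y)&=\kappa_2s_2\big(\mathbb 1\{y\le c\}-\alpha\big)+\kappa_3s_3\Big[(1-\alpha)\big(e-\tfrac\omega2\big)-\mathbb 1\{y>c\}\big(y-\tfrac\omega2\big)\Big],
\end{aligned}
$$

where $c,e,\mu$ are components of $r$. In each case, the values of $h$ on the range of $Y$ lie in an interval of length $\Omega$. Let $h^\circ$ be the average of their infimum and supremum, so that $|h-h^\circ|\le\Omega/2$. Define

$$
g(r,\tilde r;x,y)=\kappa_1s_1\big(\mathbb 1\{x\le v\}-\beta\big)+\mathbb 1\{x>v\}\big(h(y)-h^\circ\big)+(1-\beta)h^\circ
$$

and the *comparison function*

$$
D(r,\tilde r;x,y)=g(r,\tilde r;x,y)-g(\tilde r,r;x,y).
$$

It is bounded and antisymmetric, and positive values count against $r$. For (VaR, CoVaR), it reads

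$$
\begin{aligned}
D={}&\big(\lambda_1+\tfrac{\lambda_2}2\big)\operatorname{sign}(v-\tilde v)\big[\mathbb 1\{x\le v\}+\mathbb 1\{x\le\tilde v\}-2\beta\big]\\
&+\lambda_2\operatorname{sign}(c-\tilde c)\Big[\mathbb 1\{x>v\}\big(\mathbb 1\{y\le c\}-\tfrac12\big)+\mathbb 1\{x>\tilde v\}\big(\mathbb 1\{y\le\tilde c\}-\tfrac12\big)+(1-\beta)(1-2\alpha)\Big].
\end{aligned}
$$

**Theorem 3.1.** *For all forecasts $r,\tilde r$ and all $F$ in the relevant class,*

$$
\lambda\cdot|\varepsilon(r,F)|-K^*\cdot|\varepsilon(\tilde r,F)|\ \le\ \bar D(r,\tilde r,F)\ \le\ K^*\cdot|\varepsilon(r,F)|-\lambda\cdot|\varepsilon(\tilde r,F)|.
$$

In particular, the true forecast beats every rival in expectation by at least the rival's weighted error. This does not contradict the non-elicitability results of FH, since $D$ is not a difference of scores.

### 3.2 The optimal price

Write $d_t=D(r_{t,(1)},r_{t,(2)};X_t,Y_t)$. Our main result says that no use of the data improves on the sign of $\sum_t d_t$.

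**Theorem 3.2.**

(i) *The backtest with $W=2$ if and only if $\sum_{t\le n}d_t>0$ attains $K^*$.*

(ii) *Every attainable $K$ satisfies $K_1\ge K_1^*$ and $K_k\ge K_k^*$.*

(iii) *For the triplet, every attainable $K$ with $K_3=K_3^*$ satisfies $K_2\ge K_2^*$.*

*Parts (ii) and (iii) hold even if the observations are known to be independent and the forecasts to be constant.*

For both pairs, therefore, $K$ is attainable if and only if $K\ge K^*$. The case $\lambda=(0,1)$ for CoVaR is (1.1). For the triplet, no entry of $K^*$ can be lowered without raising another. None of the constants depends on $\alpha$ or $\beta$.

**Corollary 3.3.** *For (VaR, MES) and (VaR, CoVaR, CoES), no $K$ is attainable on $\bigcup_{\omega>0}\mathcal F_\omega$. This remains true under an additional bound $\mathrm E|Y|^p\le\sigma^p$, for any $p\ge1$ and $\sigma>0$.*

When the VaR forecasts differ significantly, FH (Section 5.2) recommend repeating the comparison with a common VaR forecast. For $\lambda_1=0$, this exactly halves the price.

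**Proposition 3.4.** *If the two VaR forecasts are required to coincide, then $(\lambda_1+\Omega,K_2^*,\dots,K_k^*)$ is attainable, and every attainable $K$ has $K_1\ge\lambda_1+\Omega$. Corollary 3.3 remains valid.*

### 3.3 MES for unbounded losses

Under a moment bound, VaR errors can still be paid for, but not at a linear price.

**Theorem 3.5.** *Let $p>1$ and $\sigma>0$. Consider (VaR, MES) on $\{F\in\mathcal F:\mathrm E|Y|^p\le\sigma^p\}$, with arbitrary real forecasts.*

(i) *For each $\delta>0$ there is a backtest such that, for all processes, forecasts and $\gamma>0$,*

$$
\mathrm P\big\{E_{1,(L)}\le\delta\ \text{ and }\ E_{2,(W)}>3E_{2,(L)}+\sigma(4\delta)^{1-1/p}+\gamma\big\}\longrightarrow0. \tag{3.1}
$$

(ii) *Let $\sigma'<\sigma$. For all sufficiently small $\delta$, no backtest satisfies (3.1) with $\sigma'$ in place of $\sigma$, whatever constant replaces the factor 3.*

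The test in (i) clips $Y$ at a level $M$. The clipped part is counted on days with a VaR violation. The excess is counted with weight $1/2$ on *all* days, which is what yields the sharp constant.

## 4 Diebold–Mariano tests for comparison functions

### 4.1 A finite-sample traffic light

We return to the setting of Table 1. Let forecast 1 be a benchmark and forecast 2 an internal model. Fix $b\ge\sup|D|$, a level $\nu\in(0,1)$ and $0<\theta\le1/(2b)$. Put

$$
Z_n=\theta\sum_{t\le n}d_t^2+\frac{\log(1/\nu)}{\theta}.
$$

The light is *green* at time $n$ if $\sum_{t\le n}d_t>Z_n$, *red* if $\sum_{t\le n}d_t<-Z_n$, and *yellow* otherwise. The calibration of this threshold follows the supermartingale approach to forecast comparison (Henzi and Ziegel, 2022; Choe and Ramdas, 2024).

**Theorem 4.1.**

(i) *With probability at least $1-\nu$, simultaneously for all $n$, a green light implies $\lambda\cdot E_{(2)}<K^*\cdot E_{(1)}$. In particular, against a correctly specified benchmark the light ever turns green with probability at most $\nu$.*

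(ii) *Fix $n\ge4\log(1/\nu)$ and take $\theta=b^{-1}\sqrt{\log(1/\nu)/n}$. With probability at least $1-\nu$, the light is green at time $n$ whenever*

$$
\lambda\cdot E_{(1)}-K^*\cdot E_{(2)}>4b\sqrt{\log(1/\nu)/n}.
$$

*The same statements hold for red, with the forecasts interchanged.*

The lexicographic traffic light does not offer the protection in (i).

**Example 4.2.** Let all $X_t,Y_t$ be independent and uniform on $[0,1]$. The benchmark reports the truth $(\beta,\alpha)$. The internal model reports $(\beta+\delta_n,\alpha)$ with $\delta_n=n^{-3/4}$. Take the pinball versions of the scores in FH (Theorem 4.4), with differences $d_{1t},d_{2t}$ and sample variances.

Then $d_{1t}/\delta_n=\beta-\mathbb 1\{X_t\le\beta\}+R_t$, where $|R_t|\le\mathbb 1\{\beta<X_t\le\beta+\delta_n\}$. As $\sqrt n\delta_n\to0$, the first $t$-ratio is asymptotically standard normal. Moreover,

$$
d_{2t}=\mathbb 1\{\beta<X_t\le\beta+\delta_n\}\big(\mathbb 1\{Y_t\le\alpha\}-\alpha\big)(\alpha-Y_t)
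$$

has positive mean and variance of exact order $\delta_n$. As $n\delta_n\to\infty$, the second $t$-ratio tends to $+\infty$ in probability.

At the 5% level, the ellipse of FH extends $2.27$ standard errors in each coordinate, and their green zone lies directly above it. So the internal model is declared superior to the truth with limiting probability $\mathrm P\{|N(0,1)|\le2.27\}\approx0.977$. The size of their test is not at fault, since its null hypothesis is slightly false here. It is the reading of the green zone that fails.

### 4.2 More than two forecasts

Pairwise verdicts need not be transitive. Still, selection among many forecasts is possible with the same constants.

**Proposition 4.3.** *Given $N$ forecast sequences, let $\hat\imath$ minimise $\max_j\sum_{t\le n}g(r_{t,(i)},r_{t,(j)};X_t,Y_t)$ over $i$, and let $b\ge\sup|g|$. With probability at least $1-\nu$,*

$$
\lambda\cdot E_{(\hat\imath)}\le\min_jK^*\cdot E_{(j)}+2b\sqrt{2\log(2N^2/\nu)/n}.
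$$

## 5 Discussion and outlook

For CoVaR, absolute priority for VaR is not a necessity of backtesting. One bounded statistic compares CoVaR forecasts even when the VaR forecasts differ significantly. For MES and CoES, the caution built into the lexicographic order has a firmer basis. Without a restriction such as bounded losses, no backtest can charge a finite price, and imposing a common VaR model does not help.

Our guarantees hold up to a factor. Between two models of similar quality, the test may favour the slightly worse one. Theorem 3.2 shows that this cannot be avoided for our error measure unless one restricts how $F_t$ changes over time. We have not determined the trade-off between $K_2$ and $K_3$ for the triplet when $K_3>K_3^*$, nor the analogue of Theorem 3.5 for CoES. The empirical performance of the tests also remains to be studied.

# Supplement

## A Proofs of the upper bounds

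Write $\varepsilon=\varepsilon(r,F)$, $\tilde\varepsilon=\varepsilon(\tilde r,F)$ and $\bar d_t=\bar D(r_{t,(1)},r_{t,(2)},F_t)$. We use the Azuma–Hoeffding inequality: for adapted $\xi_t\in[-b,b]$,

$$
\mathrm P\Big\{\Big|\tfrac1n\sum_{t\le n}\big(\xi_t-\mathrm E[\xi_t\mid\mathfrak F_{t-1}]\big)\Big|>\rho\Big\}\le2e^{-n\rho^2/(2b^2)}. \tag{A.1}
$$

**Lemma A.1.** $\ \big|\bar g(r,\tilde r,F)-\sum_j\kappa_js_j\varepsilon_j\big|\le(\kappa-\lambda)\cdot|\varepsilon|$.

*Proof.* Let $I=\mathbb 1\{X>v\}$. Since $I$ and $\tau$ indicate nested events, $\mathrm E|I-\tau|=|\varepsilon_1|$. Using $\mathrm E\tau=1-\beta$,

$$
\bar g=\kappa_1s_1\varepsilon_1+\mathrm E[\tau h(Y)]+\mathrm E\big[(I-\tau)(h(Y)-h^\circ)\big].
$$

The last term is at most $(\Omega/2)|\varepsilon_1|=(\kappa_1-\lambda_1)|\varepsilon_1|$ in absolute value. For the two pairs, $\mathrm E[\tau h(Y)]=\kappa_2s_2\varepsilon_2$, and we are done.

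For the triplet, let $J=\mathbb 1\{Y>c\}$ and $J^*=\mathbb 1\{Y>\mathrm{CoVaR}\}$. By continuity of $G$,

$$
\mathrm E[\tau J^*]=(1-\alpha)(1-\beta),\qquad \mathrm E[\tau J^*Y]=(1-\alpha)(1-\beta)\,\mathrm{CoES},\qquad \mathrm E[\tau|J^*-J|]=|\varepsilon_2|.
$$

Hence

$$
\mathrm E[\tau h(Y)]=\kappa_2s_2\varepsilon_2+\kappa_3s_3\varepsilon_3+\kappa_3s_3\,\mathrm E\big[\tau(J^*-J)(Y-\tfrac\omega2)\big].
$$

The last term is bounded by $(\lambda_3\omega/2)|\varepsilon_2|=(\kappa_2-\lambda_2)|\varepsilon_2|$. ∎

**Proof of Theorem 3.1.** Monotonicity of the errors gives $s_j(\varepsilon_j-\tilde\varepsilon_j)=|\varepsilon_j-\tilde\varepsilon_j|$. Therefore

$$
|\varepsilon_j|-2|\tilde\varepsilon_j|\le s_j\varepsilon_j\le|\varepsilon_j|.
$$

With Lemma A.1, this yields

$$
\lambda\cdot|\varepsilon|-2\kappa\cdot|\tilde\varepsilon|\ \le\ \bar g(r,\tilde r,F)\ \le\ (2\kappa-\lambda)\cdot|\varepsilon|. \tag{A.2}
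$$

Apply the left inequality to $(r,\tilde r)$ and the right one to $(\tilde r,r)$. Then $\bar D\ge\lambda\cdot|\varepsilon|-(4\kappa-\lambda)\cdot|\tilde\varepsilon|$, and $4\kappa-\lambda=K^*$. The upper bound follows by antisymmetry. ∎

**Proof of Theorem 3.2 (i).** If $W=2$, Theorem 3.1 gives

$$
\lambda\cdot E_{(2)}-K^*\cdot E_{(1)}\le-\frac1n\sum_t\bar d_t\le\frac1n\sum_t(d_t-\bar d_t).
$$

The case $W=1$ is symmetric, and (A.1) completes the proof. ∎

**Proof of attainability in Proposition 3.4.** Now $s_1=0$ and $\varepsilon_1=\tilde\varepsilon_1$. By Lemma A.1, the first coordinate contributes at most $(\Omega/2)|\varepsilon_1|$ in absolute value to each of $\bar g(r,\tilde r,F)$ and $\bar g(\tilde r,r,F)$. Treating the other coordinates as before,

$$
\bar D\ge\sum_{j\ge2}\big(\lambda_j|\varepsilon_j|-K_j^*|\tilde\varepsilon_j|\big)-\Omega|\varepsilon_1|.
$$

This is Theorem 3.1 with $\lambda_1+\Omega$ in place of $K_1^*$. Conclude as in the preceding proof. ∎

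**Proof of Theorem 3.5 (i).** For $M>0$, let $y^M=\max\{-M,\min\{y,M\}\}$. Build $D$ from

$$
g=Ms_1\big(\mathbb 1\{x\le v\}-\beta\big)+s_2\Big[(1-\beta)\mu-\mathbb 1\{x>v\}y^M-\tfrac12(y-y^M)\Big].
$$

The bracket has expectation

$$
\varepsilon_2+\mathrm E\big[(\tau-I)Y^M\big]+\mathrm E\big[(\tau-\tfrac12)(Y-Y^M)\big].
$$

So Lemma A.1 holds for $\lambda=(0,1)$ and $\kappa=(M,1)$, with the additional term $\frac12\mathrm E(|Y|-M)_+$ on the right. Maximising $(y-M)/y^p$ over $y>0$ shows that

$$
\mathrm E(|Y|-M)_+\le\rho:=(p-1)^{p-1}p^{-p}\sigma^pM^{1-p}.
$$

The proof of Theorem 3.1 now gives $\bar D\ge|\varepsilon_2|-3|\tilde\varepsilon_2|-4M|\tilde\varepsilon_1|-\rho$. For $M=\sigma(1-1/p)(4\delta)^{-1/p}$, we have $4M\delta+\rho=\sigma(4\delta)^{1-1/p}$.

The terms involving MES forecasts cancel in the martingale differences $d_t-\bar d_t$, whose $p$th moments are therefore uniformly bounded. With $q=\min\{p,2\}$, the inequality of von Bahr and Esseen (1965) gives

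$$
\mathrm E\Big|\sum_t(d_t-\bar d_t)\Big|^q\le2\sum_t\mathrm E|d_t-\bar d_t|^q=O(n).
$$

Thus $n^{-1}\sum_t(d_t-\bar d_t)\to0$ in probability, and the sign rule of Theorem 3.2 (i) satisfies (3.1). ∎

## B Proofs of the lower bounds

A *world* is a finitely supported distribution $\Pi$ on the relevant class, and its support points are called *states*. Two worlds are *twins* if $\int F\,\mathrm d\Pi_1=\int F\,\mathrm d\Pi_2$. For constant forecasts $r_{(1)},r_{(2)}$, put

$$
e_{j|i}=\int|\varepsilon(r_{(j)},F)|\,\mathrm d\Pi_i(F).
$$

**Lemma B.1.** *Given twins and a backtest, there are $i\in\{1,2\}$ and a deterministic sequence $(F_t)$ such that, for independent observations with these distributions, $E_{(j)}\to e_{j|i}$ for both $j$ and $\mathrm P\{W_n=i\}\not\to1$. In particular, $K$ is not attainable if*

$$
\lambda\cdot e_{2|1}>K\cdot e_{1|1}\quad\text{and}\quad\lambda\cdot e_{1|2}>K\cdot e_{2|2}. \tag{B.1}
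$$

*Proof.* Draw $F_1,F_2,\dots$ independently from $\Pi_i$, and then draw the observations. Almost surely $E_{(j)}\to e_{j|i}$. If the claim were false, then $\mathrm P\{W_n=i\mid F_1,F_2,\dots\}\to1$ almost surely for both $i$. By dominated convergence, $\mathrm P\{W_n=i\}\to1$ in world $i$. This is impossible, because the observations are i.i.d. with the same distribution in both worlds. ∎

### B.1 The price of VaR errors

For a finite measure $H$ on $\mathbb R$, let $[j,H]$ be the product of the uniform distribution on $[j-1,j]$ with $H$. Take a small $m>0$ and continuous distributions $P,Q,R$. Take atomless measures $H_{1a},H_{2b}$ of mass $1-\beta-4m$ and $H_{1b},H_{2a}$ of mass $1-\beta$ such that

$$
H_{1a}+H_{1b}=H_{2a}+H_{2b}. \tag{B.2}
$$

Define four states, with braces marking the distress part:

$$
\begin{aligned}
F_{1a}&=[1,\beta R]+\big\{[3,4mP]+[5,H_{1a}]\big\},\\
F_{1b}&=[1,(\beta-4m)R]+[2,2mQ]+[4,2mQ]+\big\{[5,H_{1b}]\big\},\\
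F_{2a}&=[1,(\beta-4m)R]+[3,4mP]+\big\{[5,H_{2a}]\big\},\\
F_{2b}&=[1,\beta R]+\big\{[2,2mQ]+[4,2mQ]+[5,H_{2b}]\big\}.
\end{aligned}\tag{B.3}
$$

World $i$ gives probability $1/2$ to each of $F_{ia}$ and $F_{ib}$. By (B.2), the worlds are twins.

Let $v_{(1)}=2$ and $v_{(2)}=3$. In the four states, the signed errors of these two forecasts are

$$
(0,4m),\qquad(-2m,-2m),\qquad(-4m,0),\qquad(2m,2m).
$$

So in world $i$, forecast $i$ has mean VaR error $m$ and its rival has mean VaR error $3m$.

**Proof of $K_1\ge K_1^*$ in Theorem 3.2 (ii).** For the pair (VaR, CoVaR), work within $\mathcal F_1$. Let $3\eta<\omega$, and let $P,R,Q$ be uniform on $[0,\eta]$, $[\eta,2\eta]$ and $[\omega-\eta,\omega]$, respectively. Put

$$
H=4mP+2mQ+(1-\beta-6m)R,\qquad\tilde H=H+2m(Q-P).
$$

Choose $H_{1a}=H-4mP$, $H_{1b}=H$, $H_{2a}=\tilde H$ and $H_{2b}=\tilde H-4mQ$. Then (B.2) holds. Moreover, $(1-\beta)G$ equals $H$ in both states of world 1 and $\tilde H$ in both states of world 2. Let forecast $i$ report the true systemic risk values of world $i$, so that $e_{i|i}=(m,0,\dots,0)$.

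For small $m$, both CoVaR values lie in $[\eta,2\eta]$. The rival's errors are then as follows.

- *CoVaR.* The distribution functions of $H$ and $\tilde H$ differ by $2m$ on $[\eta,2\eta]$, so the error is $2m$.
- *MES.* The first moments of $H$ and $\tilde H$ differ by $2m(\omega-\eta)$, which is the error.
- *CoES.* The upper tail of mass $(1-\alpha)(1-\beta)$ of $\tilde H$ arises from that of $H$ by moving mass $2m$ from $[\eta,2\eta]$ to $[\omega-\eta,\omega]$. So the error is at least $2m(\omega-3\eta)$.

Let $\Omega_\eta$ be $\Omega$ with $\omega-3\eta$ in place of $\omega$. In both worlds, the rival's weighted error is at least $m(3\lambda_1+2\Omega_\eta)$. If $K_1<3\lambda_1+2\Omega$, then (B.1) holds for small $\eta$. ∎

**Proof of Corollary 3.3.** Given $K$, choose $\omega$ so large that $K_1^*>K_1$, and use the preceding construction. Each state satisfies $\mathrm E|Y|^p\le(2\eta)^p+6m\omega^p$. This is at most $\sigma^p$ for small $\eta$ and $m$. ∎

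**Proof of necessity in Proposition 3.4.** Keep $P,Q,R,H$, set $H'=H+m(Q-P)$, and let both VaR forecasts equal $2$. Replace (B.3) by

$$
\begin{aligned}
F_{1a}&=[1,\beta R]+\big\{[2,2mP]+[5,H-2mP]\big\},\\
F_{1b}&=[1,(\beta-2m)R]+[2,2mQ]+\big\{[5,H]\big\},\\
F_{2a}&=[1,(\beta-2m)R]+[2,2mP]+\big\{[5,H']\big\},\\
F_{2b}&=[1,\beta R]+\big\{[2,2mQ]+[5,H'-2mQ]\big\}.
\end{aligned}
$$

These worlds are twins, and the mean VaR error is $m$ in each. The measure $(1-\beta)G$ is $H$ throughout world 1 and $H'$ throughout world 2. As above, $e_{i|i}=(m,0,\dots,0)$, while the rival's weighted error is at least $m(\lambda_1+\Omega_\eta)$. So (B.1) holds for $K_1<\lambda_1+\Omega$ and small $\eta$. The moment bound in the proof of Corollary 3.3 still applies. ∎

**Proof of Theorem 3.5 (ii).** Fix $\sigma''\in(\sigma',\sigma)$ and $u\in(0,1)$ with $\sigma''u^{1-1/p}>\sigma'$. Put $m=u\delta$ and $A=\sigma''(4m)^{-1/p}$. Let $P,R,Q$ be uniform on intervals of length $m$ centred at $-A$, $0$ and $A$, respectively. Let $R_\pm$ be $R$ shifted by $\pm2mA/(1-\beta-4m)$. In (B.3), take

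$$
H_{1a}=(1-\beta-4m)R_+,\quad H_{2b}=(1-\beta-4m)R_-,\quad H_{2a}=H_{1a}+4mR,\quad H_{1b}=H_{2b}+4mR.
$$

Then (B.2) holds. Every state puts total mass $4m$ near $\pm A$, and $mA\to0$ as $\delta\to0$. Hence its $p$th absolute moment tends to $(\sigma'')^p<\sigma^p$, so all states are admissible for small $\delta$.

The quantity $(1-\beta)\mathrm{MES}$ equals $-2mA$ in both states of world 1 and $2mA$ in both states of world 2. Let forecast $i$ report the MES of world $i$. Then $e_{i|i}=(m,0)$ with $m<\delta$. The rival's MES error is

$$
4mA=\sigma''(4m)^{1-1/p}>\sigma'(4\delta)^{1-1/p}.
$$

The modified guarantee (3.1) would force $\mathrm P\{W_n=i\}\to1$ along the sequence in Lemma B.1, a contradiction. ∎

### B.2 The remaining constants

In this subsection, $X$ is uniform on $[0,1]$ and independent of $Y\sim G$, and both VaR forecasts equal $\beta$. We omit the factor $1-\beta$, which is common to all remaining errors.

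**Proof of $K_k\ge K_k^*$ in Theorem 3.2 (ii).** Let $w=\min\{\alpha,1-\alpha\}/4$ and

$$
G_u=(w-u)P+(1-2w)R+(w+u)Q,\qquad|u|\le w.
$$

For the two pairs, use the uniform distributions $P,R,Q$ on $[0,\eta]$, $[\eta,2\eta]$ and $[\omega-\eta,\omega]$. For the triplet, interchange $P$ and $R$. Its CoVaR then does not depend on $u$, and both forecasts report it correctly.

Let $\phi(u)$ be the last component of $T$ under $G_u$. In all three cases, the signed error of $\phi(u')$ under $G_u$ equals $\zeta(u'-u)$ for a constant $\zeta>0$. For CoVaR, $\zeta=1$, because the quantile stays in the support of $R$. For MES and CoES, $\zeta$ is the difference of the means of $Q$ and $P$.

Take $0<q<1/2$ and $0<a<qw$, and let the forecasts be $\phi(-a)$ and $\phi(a)$. In world 1, $u=-a$ with probability $1-q$ and $u=a(1-q)/q$ otherwise. In world 2, the signs are reversed. Both worlds have mixture $G_0$. In world $i$, forecast $i$ has mean error $\zeta a$ and its rival has mean error $\zeta a(3-4q)$. If $K_k<3\lambda_k$, then (B.1) holds for small $q$. ∎

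**Proof of Theorem 3.2 (iii).** Let $5\eta<\omega$. Let $P_0,P_1$ be uniform on $[0,\eta]$ and $[\eta,2\eta]$. Let $Q_0,Q_1,Q_2$ be uniform on the three consecutive intervals of length $\eta$ that end at $\omega$. Then $U=(Q_1+Q_2)/2$ has mean $z=\omega-\eta$. The signed measure $\Delta=(Q_2-Q_1)/\eta$ has mass $0$ and first moment $1$. Put $\omega'=\omega-4\eta$ and

$$
\begin{aligned}
G_a&=\alpha P_0+2mP_1+(1-\alpha-2m)U+2m\big(z-\tfrac32\eta\big)\Delta,\\
G_b&=(\alpha-2m)P_0+2mQ_0+(1-\alpha)U.
\end{aligned}
$$

World 1 gives probability $1/2$ to each of $G_a$ and $G_b$. Both have CoES equal to $z$.

Fix $\xi>0$ and $q\in(0,1)$. World 2 has the states $\frac12(G_a+G_b)+x\Delta$, where $x=\xi m$ with probability $1-q$ and $x=-\xi m(1-q)/q$ otherwise. For small $m$, all states are probability distributions, and the worlds are twins. In world 2, CoVaR equals $2\eta$ and CoES equals $z+(m\omega'+x)/(1-\alpha)$.

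Take the (CoVaR, CoES) forecasts

$$
(\eta,\ z)\qquad\text{and}\qquad\Big(2\eta,\ z+\frac{m(\omega'+\xi)}{1-\alpha}\Big).
$$

Their mean errors are

$$
\begin{aligned}
e_{1|1}&=m\,(0,\,1,\,0),&e_{2|1}&=m\,(0,\,2,\,\omega'+\xi),\\
e_{2|2}&=m\,(0,\,0,\,\xi),&e_{1|2}&\ge m\,\big(0,\,1,\,(1-2q)\omega'+2(1-q)\xi\big).
\end{aligned}
$$

With $K_3=3\lambda_3$, condition (B.1) therefore follows from

$$
2\lambda_2+\lambda_3(\omega'+\xi)>K_2\quad\text{and}\quad\lambda_2+\lambda_3\big[(1-2q)\omega'+2(1-q)\xi\big]>3\lambda_3\xi.
$$

If $K_2<3\lambda_2+2\lambda_3\omega$, both inequalities hold once we choose $\xi$ slightly below $\omega+\lambda_2/\lambda_3$, and then $\eta$ and $q$ small. ∎

**Remark B.2.** Gaps in the supports are immaterial. Mixing every state with a small amount of one fixed distribution with positive density preserves the twin property. The measure $(1-\beta)G$ moves by at most twice the total variation norm of the change in $F$, so the strict inequalities (B.1) persist. Theorem 3.2 thus also holds for distributions with positive densities and unique quantiles.

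## C Proofs for Section 4

**Proof of Theorem 4.1.** For $z\ge-1/2$ we have $e^{z-z^2}\le1+z$. Since $|\theta d_t|\le1/2$,

$$
\mathrm E\big[\exp\{\theta(d_t-\bar d_t)-\theta^2d_t^2\}\mid\mathfrak F_{t-1}\big]\le(1+\theta\bar d_t)e^{-\theta\bar d_t}\le1.
$$

The product of these exponentials is a non-negative supermartingale starting at 1. By Ville's inequality, it ever reaches $1/\nu$ with probability at most $\nu$. So with probability at least $1-\nu$, we have $\sum_{t\le n}\bar d_t\ge\sum_{t\le n}d_t-Z_n$ for all $n$. On this event, a green light and Theorem 3.1 imply

$$
0<\frac1n\sum_t\bar d_t\le K^*\cdot E_{(1)}-\lambda\cdot E_{(2)}.
$$

This proves (i).

For (ii), the same argument applied to $-d_t$ gives $\sum_td_t\ge\sum_t\bar d_t-Z_n$ with probability at least $1-\nu$. Our choice of $\theta$ ensures $Z_n\le2b\sqrt{n\log(1/\nu)}$. Under the stated condition, Theorem 3.1 yields $\sum_t\bar d_t>2Z_n$, so the light is green. ∎

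**Proof of Proposition 4.3.** Let $\hat g_{ij}$ and $\bar g_{ij}$ be the time averages of $g(r_{t,(i)},r_{t,(j)};X_t,Y_t)$ and of its conditional mean. Put $\rho=b\sqrt{2\log(2N^2/\nu)/n}$. By (A.1) and a union bound, $|\hat g_{ij}-\bar g_{ij}|\le\rho$ for all $i,j$ with probability at least $1-\nu$. On this event, (A.2) and the definition of $\hat\imath$ give, for every $j$,

$$
\lambda\cdot E_{(\hat\imath)}\le\bar g_{\hat\imath j}+2\kappa\cdot E_{(j)}\le\max_l\hat g_{jl}+\rho+2\kappa\cdot E_{(j)}\le(4\kappa-\lambda)\cdot E_{(j)}+2\rho.
$$

Since $4\kappa-\lambda=K^*$, the claim follows. ∎
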